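# A Near-Linear-Time Substitute for Gaussian Matrices with the Same Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Oymak et al. (2018) showed that a fast transform can replace the Gaussian matrix in Gordon's embedding theorem, at the cost of a polylogarithmic factor in the number of rows. We show that near-linear multiplication time requires no such loss, even in the leading constant. A normalized sum of polylogarithmically many Fastfood matrices has asymptotically the same optimal value as a Gaussian matrix in every Lipschitz optimization problem over a subset of the unit ball. No convexity, separability or randomness of the signal is assumed. Consequently, $\ell_1$ minimization with this matrix recovers *all* sparse vectors up to the Gaussian threshold. We also obtain tight frames in which the Kashin representation of *every* vector can be computed in near-linear time, at a level arbitrarily close to that of a uniformly random frame. Lastly, we prove a fast version of Gordon's theorem with its sharp constant.

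## 1 Introduction

Many guarantees in high-dimensional learning concern the value

$$\Phi(B)=\inf_{x\in\mathcal X} f_x(Bx),\tag{OPT}$$

where $B$ is a random $N\times N$ matrix, $\mathcal X$ is a subset of the unit ball, and each $f_x$ is Lipschitz. This form includes *(i)* min-max problems $\inf_x\sup_y\,\langle y,Bx\rangle+\psi(x,y)$ over bounded sets, *(ii)* empirical risk minimization with a Lipschitz, possibly nonconvex, loss, and *(iii)* worst-case quantities such as restricted isometry constants and the distortion of an embedding. For Gaussian $B$, comparison inequalities control these values with explicit and often exact constants (Gordon, 1988; Thrampoulidis et al., 2015).

Multiplying by a Gaussian matrix takes quadratic time, so large applications use Hadamard or Fourier transforms. Their theory has two branches. The first gives guarantees that hold uniformly over a set of vectors, but loses logarithmic factors or unspecified constants (Ailon & Rauhut, 2014; Oymak et al., 2018). The second recovers the Gaussian constants, but for typical signals and separable problems (Dudeja et al., 2022; Wang et al., 2022).

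A better analysis of the subsampled Hadamard transform cannot close this gap. Keep any $\delta N$ rows of the Walsh–Hadamard matrix, with $\delta<1$ fixed. The omitted indices contain an affine subspace of growing dimension over $\mathbb F_2$. The transform of its indicator is a kernel vector with $o(N)$ nonzero entries. Uniform recovery therefore fails at every linear sparsity, whereas a Gaussian matrix has a positive threshold (Donoho, 2006).

The same gap appears for *Kashin representations*. These expand a vector in a redundant frame with uniformly small coefficients, and are used in quantization and private mean estimation (Chen et al., 2020). Lyubarskii & Vershynin (2010) obtained a constant level for dense random frames, but a polylogarithmic level for Fourier frames. Two questions follow:

- *Can a matrix with near-linear multiplication time recover all sparse vectors up to the Gaussian threshold?*
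- *Can Kashin representations of all vectors be computed in near-linear time, at the level of a uniformly random frame?*

We answer both positively, through one comparison theorem for (OPT). Our matrix places Gaussian weights between two randomized transforms, so its bilinear form is conditionally a Gaussian process. The covariance of this process is far from that of an i.i.d. matrix, because a worst-case vector can align with the transforms. We show that such an alignment affects so few coefficients that clipping them changes the process by $o(1)$, uniformly over all vectors. The clipped process does have the right covariance, and Gaussian interpolation then transfers min-max values.

The paper contains the following results:

- A matrix with multiplication time $\mathcal O(N\log^7N)$ matches the Gaussian value of (OPT) up to $o(1)$ (Theorem 3.2). It also matches the behavior of Lipschitz first-order methods (Corollary 3.3).
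- Its threshold for uniform sparse recovery equals the Gaussian threshold (Theorem 4.1).
- Its row space gives a tight frame with the Kashin level of a uniformly random frame and a near-linear-time encoder (Theorem 4.2).
- Gordon's theorem holds with its sharp constant in near-linear time, including when the target dimension is much smaller than the ambient one (Theorem 4.3).

### 1.1 Related Works

**Universality of Gaussian thresholds.** Donoho & Tanner (2009) observed Gaussian recovery thresholds for many ensembles and asked which ensembles share them. Oymak & Tropp (2018) proved universality laws for matrices with independent entries. For structured matrices, Dudeja et al. (2022) and Wang et al. (2022) proved universality of iterations with coordinatewise nonlinearities, and the former also treated strongly convex separable regression. Exact basis pursuit transitions for structured matrices are studied in arXiv:2612.44452, and Chen et al. (2026) obtain linear sparsity on random supports. To our knowledge, no near-linear-time matrix was known to attain the Gaussian threshold for all signals at once.

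**Fast embeddings and frames.** Fast dimension reduction goes back to Ailon & Chazelle (2009). The optimal order of rows can be reached by adding a slower stage, whose cost is roughly quadratic in the target dimension (Ailon & Rauhut, 2014; Jain et al., 2022); see also Chiclana (2026). The closest result for arbitrary sets is that of Oymak et al. (2018). The recent fast Kashin quantizer of Cherniuk et al. (2026) also incurs polylogarithmic factors. Another line of work seeks fast matrices that fool efficient or low-degree tests (Vaikuntanathan & Zamir, 2025; Pillai et al., 2026). The values in (OPT) need not be efficiently computable.

**Techniques.** Each of our summands is a Fastfood matrix (Le et al., 2013; Mahabadi et al., 2026), with signs in place of the outer scaling. The pattern of encoding redundantly, randomizing locally and compressing is known over finite fields (Ishai et al., 2008; Druk & Ishai, 2014). Chepurko et al. (2022) use flattening before a random map for subspace embeddings. Lemma B.1 uses a decomposition by sparsity, as in the uniform Hadamard estimates of Cherapanamjeri & Nelson (2022). Lemma B.4 is the min-max form of a bound of Chatterjee (2005); see also Peccati & Turchi (2023).

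## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\odot$ for the entrywise product. Matrices carry the trace inner product. The map $\mathrm{clip}_L$ projects each entry onto $[-L,L]$. The Gaussian width of a set is $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, with $g$ standard Gaussian. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences. Running times count arithmetic operations.

**Problem.** Let $N\ge3$, and let $G\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries. We seek a fast replacement for $G$. Fix an orthogonal matrix $H$ with $|H_{ij}|\le\sqrt{2/N}$ such that $H$ and $H^\top$ can be applied in time $\mathcal O(N\log N)$. The Hartley transform qualifies for every $N$, and the Walsh–Hadamard transform for powers of two.

**Definition 2.1** (summed Fastfood matrix). For an integer $R$ with $\log^5N\le R\le N$, let

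$$F=\frac1{\sqrt R}\sum_{s=1}^R D_s'H^\top\Gamma_s\Pi_sHD_s.\tag{SF}$$

Here $D_s,D_s'$ are diagonal matrices of uniform signs, $\Gamma_s$ is diagonal with standard Gaussian entries $g_{si}$, and $(\Pi_sv)_i=v_{\pi_s(i)}$ for a uniform permutation $\pi_s$. All these variables are independent. We set

$$\varepsilon=\big(R^{-1}\log^5N\big)^{1/4},\qquad \eta=\varepsilon\sqrt{\log(e/\varepsilon)}.$$

Both $F$ and $F^\top$ can be applied in time $\mathcal O(RN\log N)$. The *default choice* $R=\lceil\log^6N\rceil$ gives time $\mathcal O(N\log^7N)$ and $\eta\to0$.

**Definition 2.2** (uniform recovery level). For a matrix $B$, let $k_\star(B)$ be the largest $k$ such that every $k$-sparse $x_0$ uniquely minimizes $\|x\|_1$ subject to $Bx=Bx_0$.

**Definition 2.3** (Kashin level). Let $U\in\mathbb R^{m\times N}$ be a tight frame, meaning $UU^\top=I$. Its level $K(U)$ is the least $K$ such that every $x\in\mathbb R^m$ can be written as $x=Ua$ with $\|a\|_\infty\le K\|x\|/\sqrt N$.

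## 3 Equivalence of Summed Fastfood and Gaussian Matrices

We first compare finite min-max problems and then pass to arbitrary sets. The distribution of $F$ does not depend on the problem, although the exceptional event may. All proofs are in App. B.

### 3.1 Equivalence for finite min-max problems

**Theorem 3.1** (Min-max comparison). *Let $\mathcal I,\mathcal J$ be nonempty finite sets with $|\mathcal I||\mathcal J|\le e^{\kappa N}$, where $\kappa\ge1$. Given reals $c_{ij}$ and matrices $M_{ij}$ with $\|M_{ij}\|_*\le1$, define*

$$\Psi(B)=\min_{i\in\mathcal I}\max_{j\in\mathcal J}\ \big(\langle M_{ij},B\rangle+c_{ij}\big).$$

*With probability at least $1-CN^{-2}$,*

$$|\Psi(F)-\mathbb E\Psi(G)|\le C\varepsilon\sqrt\kappa .$$

### 3.2 Equivalence for general Lipschitz problems

We allow several products with the matrix and its transpose. For $z=((x_t,y_t))_{t\le q}$ in $\mathcal E=(\mathbb R^N\times\mathbb R^N)^q$, write $B[z]=((Bx_t,B^\top y_t))_{t\le q}$.

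**Theorem 3.2** (Universality of optimal values). *Let $\mathcal Z$ be any nonempty subset of the unit ball of $\mathcal E$. For each $z\in\mathcal Z$, let $f_z:\mathcal E\to\mathbb R$ be 1-Lipschitz, and suppose $\inf_zf_z(0)>-\infty$. Define $\Phi(B)=\inf_{z\in\mathcal Z}f_z(B[z])$. With probability at least $1-CN^{-2}$,*

$$|\Phi(F)-\mathbb E\Phi(G)|\le C\eta\sqrt q .$$

*The same bound holds with $\Phi(G)$ in place of $\Phi(F)$.*

The theorem applies whether or not a formula for $\mathbb E\Phi(G)$ is known. It also covers algorithms, because a trajectory minimizes a penalized problem.

**Corollary 3.3** (First-order methods). *Fix $q$ and $\Lambda$, and use the default $R$. For $t\le q$, consider*

$$(x_t,y_t)=\phi_t(u_1,\dots,u_{t-1}),\qquad u_t=(Bx_t,B^\top y_t),$$

*where the deterministic maps $\phi_t$ are $\Lambda$-Lipschitz and $\|\phi_t(0)\|\le\Lambda$. Let $u(B)=(u_1,\dots,u_q)$. For any 1-Lipschitz $\psi$, we have $\psi(u(F))-\psi(u(G))\to0$ in probability. The maps $\phi_t$ and $\psi$ may depend on $N$.*

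In particular, Gaussian state evolution with nonseparable Lipschitz denoisers (Berthier et al., 2020) carries over to $F$ for such observables.

## 4 Specialization to Sparse Recovery, Kashin Representations and Embeddings

In Theorems 4.1 and 4.2, $R$ has its default value and $m/N\to\delta\in(0,1)$. We let $A$ and $A_G$ consist of the first $m$ rows of $F$ and $G$.

**Uniform sparse recovery.** The thresholds coincide on both the success side and the failure side.

**Theorem 4.1** (Strong threshold of $\ell_1$ minimization). *In probability,*

$$\frac{k_\star(A)-k_\star(A_G)}N\longrightarrow0.$$

Every asymptotic bound on the Gaussian strong threshold, including that of Donoho (2006), therefore holds for $A$.

**Kashin representations.** Let $U=(AA^\top)^{-1/2}A$. The analogous frame $U_G$ is uniformly distributed among tight frames. For a precision $\zeta$, the encoder uses $\widetilde U=p(AA^\top)A$, where $p$ is a polynomial approximation of $\lambda^{-1/2}$ specified in App. B.4.

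Algorithm 1 solves box-constrained subproblems inexactly and continues from the current representation. Its outer loop is the residual iteration of Lyubarskii & Vershynin (2010).

> **Algorithm 1** Kashin encoder.
>
> 1. **Input:** $x\in\mathbb R^m$ and $0<\zeta\le\tau\le1/2$. **Initialize:** $a=0$, $r=x$.
> 2. If $\|r\|\le\zeta\|x\|$, return $a$. Otherwise set $K=1$.
> 3. Starting from $v=0$, repeat $\lceil K^2/\tau^2\rceil$ times: $v\leftarrow\mathrm{clip}_{K\|r\|/\sqrt N}\big(v-\widetilde U^\top(\widetilde Uv-r)\big)$.
> 4. If $\|\widetilde Uv-r\|>\tau\|r\|$, set $K\leftarrow K+\tau$ and go to line 3.
> 5. Set $a\leftarrow a+v$ and $r\leftarrow r-\widetilde Uv$, and go to line 2.

**Theorem 4.2** (Fast Kashin representations). *We have $K(U)-K(U_G)\to0$ in probability, and these levels are $\mathcal O_\delta(1)$ with probability tending to one. Moreover, with probability tending to one, Algorithm 1 returns for every input a vector $a$ with*

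$$\|Ua-x\|\le4\zeta\|x\|,\qquad \|a\|_\infty\le(1+8\tau)\,K(U)\frac{\|x\|}{\sqrt N},$$

*in time $\mathcal O_\delta\big(\tau^{-3}\log^2(1/\zeta)\,N\log^7N\big)$.*

**Small target dimensions.** A preliminary reduction that preserves Gaussian width removes the restriction to proportional dimensions.

**Theorem 4.3** (Gordon's theorem in near-linear time). *There is an absolute constant $C_0$ with the following property. Let $n\ge3$, $\tau\in(0,1/2]$, and $(\tau^{-1}\log n)^{C_0}\le m\le n$. There is a random $m\times n$ matrix $W$, with multiplication time $n(\tau^{-1}\log n)^{\mathcal O(1)}$, such that for every set $\mathcal T$ of unit vectors with $w(\mathcal T)\le\sqrt m$,*

$$\sup_{x\in\mathcal T}\big|\|Wx\|-\sqrt m\big|\le w(\mathcal T)+\tau\sqrt m$$

*with probability at least $1-C/m$.*

The coefficient of $w(\mathcal T)$ is one, as for Gaussian matrices. For smaller $m$, a dense Gaussian matrix already has the stated running time.

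## 5 Discussion

Near-linear multiplication time is compatible with the leading-order Gaussian value of every problem of the form (OPT), including worst-case and nonconvex problems. The results do not identify second-order fluctuations. They also do not directly cover exact coordinatewise constraints, which require a separate robustness argument such as the one in App. B.3.

The logarithmic exponent is large, and we make no claim about practical sizes. Some growth of $R$ is necessary for this ensemble. Test $F$ on the top singular vectors of its first summand. The other summands contribute a conditionally symmetric variable, so $\|F\|\ge R^{-1/2}\max_i|g_{1i}|$ with probability at least $1/2$. Thus $R=\Omega(\log N)$ is required. Whether another ensemble achieves the same equivalence in time $\mathcal O(N\log N)$ remains open.

## A Additional Background

The proofs use the following known results. We also use the fact that the unit ball of $\mathbb R^d$ has a $\theta$-net of size at most $(3/\theta)^d$ for $\theta\le1$.

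**Fact A.1** (Concentration; Boucheron et al., 2013). Let $f$ be $\ell$-Lipschitz. For a standard Gaussian argument, each tail of $f-\mathbb Ef$ at $t$ is at most $e^{-t^2/(2\ell^2)}$. If $f$ is convex and its arguments are independent uniform signs, the upper tail is at most $e^{-t^2/(8\ell^2)}$.

**Fact A.2** (Permutation sums; Joag-Dev & Proschan, 1983). Let $u\ge0$ and $v$ be real arrays, and let the $\pi_s$ be independent uniform permutations. The variables $u_{si}v_{s,\pi_s(i)}$ are negatively associated. The moment generating function of their sum $S$ is therefore at most the product of the individual ones, and Bernstein's inequality applies. If the terms are bounded by $M$ in absolute value and their second moments sum to at most $V$, then

$$\mathbb P(|S-\mathbb ES|>t)\le2\exp\Big(-\frac{t^2}{2V+4Mt/3}\Big).$$

**Fact A.3** (Gaussian bounds; Gordon, 1988; Davidson & Szarek, 2001). Let $Y$ be an $m\times N$ standard Gaussian matrix, $m\le N$, and let $\mathcal T$ be a set of unit vectors. Then

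$$\sqrt m-1-w(\mathcal T)\le\mathbb E\inf_{x\in\mathcal T}\|Yx\|\le\mathbb E\sup_{x\in\mathcal T}\|Yx\|\le\sqrt m+w(\mathcal T).$$

The expected extreme singular values of $Y$ lie in $[\sqrt N-\sqrt m,\sqrt N+\sqrt m]$.

**Fact A.4** (Subsampled Hadamard maps; Oymak et al., 2018). Let $Q$ consist of $n'$ independent uniform rows of the $n\times n$ Walsh–Hadamard matrix, scaled to have entries $\pm1/\sqrt{n'}$. Let $D$ be an independent diagonal sign matrix. If $\mathcal T$ lies in the ball of radius $r$, then with probability at least $1-n^{-2}$,

$$\sup_{x\in\mathcal T}\big|\|QDx\|^2-\|x\|^2\big|\le r\Delta+\Delta^2,\qquad \Delta=\frac{C(w(\mathcal T)+r)\log^3n}{\sqrt{n'}}.$$

**Fact A.5** (Null space property; Foucart & Rauhut, 2013). Let $\mathrm{tail}_k(h)$ be the $\ell_1$ distance from $h$ to the $k$-sparse vectors. Then $k_\star(B)\ge k$ if and only if $\mathrm{tail}_k(h)>\|h\|_1/2$ for every nonzero $h\in\ker B$.

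**Fact A.6** (Projected gradient; Beck & Teboulle, 2009). Suppose $\|B\|\le1$, and $Bv^\star=r$ for some $v^\star$ in a closed convex set. Then $T$ unit steps of projected gradient on $\frac12\|Bv-r\|^2$ over that set, started at zero, give $\|Bv_T-r\|^2\le\|v^\star\|^2/T$.

## B Missing Proofs

### B.1 Proof of Theorem 3.1: Min-max comparison

#### B.1.1 Setting and notations

Define arrays in $\mathbb R^{R\times N}$ by

$$\alpha(y)_{si}=\sqrt N(HD_s'y)_i,\qquad \beta(x)_{si}=\sqrt N(HD_sx)_i.$$

By orthogonality, for each $s$,

$$\frac1N\sum_i\alpha(y)_{si}\alpha(y')_{si}=\langle y,y'\rangle,\tag{ISO}$$

and likewise for $\beta$. By (SF),

$$\langle y,Fx\rangle=\frac1{N\sqrt R}\sum_{s,i}g_{si}\,\alpha(y)_{si}\,\beta(x)_{s,\pi_s(i)}.\tag{BIL}$$

For an array $v$, let $\|v\|_{(N)}$ be the Euclidean norm of its $N$ entries of largest magnitude. This is a norm, bounded by both $\|v\|$ and $\sqrt N\|v\|_\infty$. Note that $N^{-1/4}\le\varepsilon\le1$.

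#### B.1.2 Intermediate results

The first lemma limits how far any vector can align with the transforms.

**Lemma B.1** (few large coefficients). *There is an absolute constant $C_1\ge1$ such that, with $L=C_1\log N$ and probability at least $1-N^{-2}$,*

$$\|\alpha(x)\|_{(N)}\le L\sqrt N\quad\text{and}\quad\|\beta(x)\|_{(N)}\le L\sqrt N\qquad\text{for all }\|x\|\le1.\tag{FLAT}$$

*Proof.* Let $\mathcal F_k$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Then $|\mathcal F_k|\le(2N)^k$.

Fix $x\in\mathcal F_k$. Each entry of $\beta(x)$ is a Rademacher sum of variance at most 2, so

$$\mathbb E\|\beta(x)\|_{(N)}\le\sqrt N\,\mathbb E\|\beta(x)\|_\infty\le2\sqrt{N\log(2RN)}.$$

As a function of the diagonals of $D_1,\dots,D_R$, the quantity $\|\beta(x)\|_{(N)}$ is convex. It is Lipschitz with constant $\sqrt N\|x\|_\infty=\sqrt{N/k}$. By Fact A.1, it exceeds its mean by $\sqrt{48N\log N}$ with probability at most $N^{-6k}$.

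Since $\sum_{k\ge1}(2N)^kN^{-6k}\le2N^{-4}$, with probability at least $1-2N^{-4}$ we have $\|\beta(x)\|_{(N)}\le C\sqrt{N\log N}$ on $\bigcup_k\mathcal F_k$.

Now let $\|x\|\le1$, with sorted magnitudes $x_1^*\ge\dots\ge x_N^*$, and put $x_{N+1}^*=0$. Then

$$x=\sum_k\sqrt k\,(x_k^*-x_{k+1}^*)\,v_k$$

for suitable $v_k\in\mathcal F_k$. The coefficients are nonnegative, and their sum is

$$\sum_kx_k^*\big(\sqrt k-\sqrt{k-1}\big)\le\Big(\sum_{k\le N}\frac1k\Big)^{1/2}\le\sqrt{1+\log N}.$$

The triangle inequality gives the bound for $\beta$. The same argument applies to $\alpha$. ∎

From now on, a bar denotes $\mathrm{clip}_L$.

**Lemma B.2** (cost of clipping). *If $\|u\|_{(N)}\le L\sqrt N$ and $\|v\|_{(N)}\le L\sqrt N$, then*

$$\|u\odot v-\bar u\odot\bar v\|_1\le2L^2N.$$

*Proof.* Each array has fewer than $N$ entries of magnitude above $L$. The two products thus differ only on a set $\mathcal S$ of at most $2N$ positions. At each such position, $|uv-\bar u\bar v|\le|uv|$. Splitting $\mathcal S$ into two sets of size at most $N$ gives $\|u_{\mathcal S}\|^2,\|v_{\mathcal S}\|^2\le2L^2N$. Apply Cauchy–Schwarz. ∎

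Define the clipped process

$$X(x,y)=\frac1{N\sqrt R}\sum_{s,i}g_{si}\,\bar\alpha(y)_{si}\,\bar\beta(x)_{s,\pi_s(i)}.$$

The norm $\|\cdot\|_{(N)}$ is permutation invariant. Under (FLAT), Lemma B.2 and (BIL) therefore give

$$\sup_{\|x\|,\|y\|\le1}|\langle y,Fx\rangle-X(x,y)|\le\frac{2L^2}{\sqrt R}\max_{s,i}|g_{si}|.\tag{CLIP}$$

Given the signs and permutations, $X$ is a centered Gaussian process. The next lemma identifies its covariance.

**Lemma B.3** (uniform covariance). *Fix signs satisfying (FLAT). With probability at least $1-N^{-2}$ over the permutations, all $x,x',y,y'$ in the unit ball satisfy*

$$\big|N\,\mathbb E_g[X(x,y)X(x',y')]-\langle x,x'\rangle\langle y,y'\rangle\big|\le C\varepsilon^2.\tag{COV}$$

*Proof.* First fix the four vectors. Put $u=\bar\alpha(y)\odot\bar\alpha(y')$ and $v=\bar\beta(x)\odot\bar\beta(x')$. The scaled covariance is

$$\Xi=\frac1{RN}\sum_{s,i}u_{si}v_{s,\pi_s(i)}.$$

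We have $|u_{si}|\le L^2$. By (ISO) and Cauchy–Schwarz, $N^{-1}\sum_i|u_{si}|\le1$, and hence $N^{-1}\sum_iu_{si}^2\le L^2$. The same bounds hold for $v$.

*Mean.* Let $\hat u_s=N^{-1}\sum_iu_{si}$, and define $\hat v_s$ similarly. Then $\mathbb E_\pi\Xi=R^{-1}\sum_s\hat u_s\hat v_s$. Lemma B.2 and (ISO) give

$$\sum_s|\hat u_s-\langle y,y'\rangle|\le2L^2,\qquad \sum_s|\hat v_s-\langle x,x'\rangle|\le2L^2.$$

All these averages and inner products lie in $[-1,1]$. Thus

$$|\mathbb E_\pi\Xi-\langle x,x'\rangle\langle y,y'\rangle|\le4L^2/R\le C\varepsilon^2.$$

*Deviation.* Apply Fact A.2 separately to the positive and negative parts of $u$, with $M=L^4$ and $V=RNL^4$. Using $R\varepsilon^4=\log^5N$ and $\varepsilon\le1$, we obtain for every $\theta>0$

$$\mathbb P_\pi\big(|\Xi-\mathbb E_\pi\Xi|>2\theta\varepsilon^2\big)\le4\exp\Big(-\frac{\theta^2N\log N}{C_1^4(2+4\theta/3)}\Big).$$

*Uniformity.* Replacing $x$ by $x+h$ changes $\Xi$ by at most

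$$\frac{L^3}{RN}\|\beta(h)\|_1\le L^3\|h\|,$$

and likewise for the other arguments. Take a net of the unit ball with radius $1/(NL^3)$. There are at most $e^{CN\log N}$ quadruples of net points. For a sufficiently large absolute $\theta$, the union bound over them is at most $N^{-2}$. Passing from the net to the ball adds at most $8/N\le8\varepsilon^2$ to the error. ∎

**Lemma B.4** (Gaussian interpolation). *Let $(X_{ij})$ and $(Y_{ij})$ be centered Gaussian arrays on $\mathcal I\times\mathcal J$ whose covariances differ entrywise by at most $\gamma>0$. For any reals $c_{ij}$,*

$$\Big|\mathbb E\min_i\max_j(X_{ij}+c_{ij})-\mathbb E\min_i\max_j(Y_{ij}+c_{ij})\Big|\le4\sqrt{\gamma\log(|\mathcal I||\mathcal J|)}.$$

*Proof.* For $\lambda>0$, put

$$m_i(z)=\frac1\lambda\log\sum_je^{\lambda z_{ij}},\qquad f(z)=-\frac1\lambda\log\sum_ie^{-\lambda m_i(z)}.$$

Then $f$ differs from the min-max by at most $\lambda^{-1}\log(|\mathcal I||\mathcal J|)$.

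Let $p_i\propto e^{-\lambda m_i}$ and $q_{j|i}\propto e^{\lambda z_{ij}}$ be probability vectors. Differentiation gives

$$\frac1\lambda\partial_{ij}\partial_{i'j'}f=\mathbf 1_{i=i'}\,p_i\,q_{j|i}\big(\mathbf 1_{j=j'}-q_{j'|i}\big)-p_i\big(\mathbf 1_{i=i'}-p_{i'}\big)q_{j|i}\,q_{j'|i'}.$$

The absolute values of the second derivatives therefore sum to at most $4\lambda$.

Take $X$ and $Y$ independent. By Gaussian integration by parts, the derivative of $\mathbb Ef(c+\sqrt tX+\sqrt{1-t}\,Y)$ is half the inner product of the covariance difference with the expected Hessian. It is thus at most $2\lambda\gamma$ in absolute value. The total error is at most $2\lambda\gamma+2\lambda^{-1}\log(|\mathcal I||\mathcal J|)$. Take the infimum over $\lambda$. ∎

#### B.1.3 Proving Theorem 3.1

Condition on signs and permutations satisfying (FLAT) and (COV). For each $M_{ij}$, fix a singular value decomposition $\sum_l\sigma_ly_lx_l^\top$, and set

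$$X_{ij}=\sum_l\sigma_lX(x_l,y_l),\qquad Y_{ij}=\langle M_{ij},G\rangle.$$

We have $\sum_l\sigma_l\le1$ and

$$N\,\mathbb E[\langle y,Gx\rangle\langle y',Gx'\rangle]=\langle x,x'\rangle\langle y,y'\rangle.$$

By (COV), the covariances of the two arrays differ by at most $C\varepsilon^2/N$. Let $V=\min_i\max_j(X_{ij}+c_{ij})$. Lemma B.4 yields

$$|\mathbb E_gV-\mathbb E\Psi(G)|\le C\varepsilon\sqrt\kappa.$$

Each $X_{ij}$ is a linear function of $g$ with variance at most $C/N$. Hence $V$ is $C/\sqrt N$-Lipschitz in $g$. Since $N\varepsilon^2\ge\sqrt N$, Fact A.1 gives $|V-\mathbb E_gV|\le C\varepsilon$ with probability at least $1-N^{-2}$.

There are at most $N^2$ Gaussian weights, so $\max|g_{si}|\le3\sqrt{\log N}$ with probability at least $1-2N^{-2}$. On this event, (CLIP) gives

$$|\Psi(F)-V|\le\frac{6L^2\sqrt{\log N}}{\sqrt R}\le C\varepsilon^2.$$

Adding the three errors proves the theorem. ∎

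### B.2 Proofs of Theorem 3.2 and Corollary 3.3: Lipschitz problems

#### B.2.1 Proving Theorem 3.2

The operator norm of $B$ is at most twice the maximum of $\langle y,Bx\rangle$ over $x,y$ in a $1/4$-net of the unit ball. Apply Theorem 3.1 to this maximum and use $\mathbb E\|G\|\le2$. This gives an absolute $r\ge3$ such that $\|F\|\le r$ with probability at least $1-CN^{-2}$.

Let $\mathcal P$ be an $\varepsilon$-net of the unit ball of $\mathcal E$, and let $\mathcal V$ be an $\varepsilon$-net of the ball of radius $r$. Assign each $z\in\mathcal Z$ to a nearest point of $\mathcal P$, and let $\mathcal P_0$ be the set of points used.

For $p\in\mathcal P_0$, let $h_p$ be the infimum of the functions $f_z$ assigned to $p$. It is finite and 1-Lipschitz. Define

$$\Psi(B)=\min_{(p,v)\in\mathcal P_0\times\mathcal V}\ \max_{u\in\mathcal P}\ \big(h_p(v)+\langle u,B[p]-v\rangle\big).$$

Suppose $\|B\|\le r$. We pass from $\Phi(B)$ to $\Psi(B)$ in three steps.

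1. Replacing $\Phi(B)$ by $\min_ph_p(B[p])$ costs at most $r\varepsilon$.
2. Replacing $h_p(B[p])$ by $\min_{v\in\mathcal V}\big(h_p(v)+\|B[p]-v\|\big)$ costs at most $2\varepsilon$.
3. Replacing $\|B[p]-v\|$ by $\max_{u\in\mathcal P}\langle u,B[p]-v\rangle$ costs at most $2r\varepsilon$.

Thus $|\Phi(B)-\Psi(B)|\le C\varepsilon$ whenever $\|B\|\le r$.

Both functionals are 1-Lipschitz in the operator norm. Comparing with $B=0$ gives $|\Phi(B)-\Psi(B)|\le C\varepsilon+2\|B\|$ for every $B$. Since $\mathbb P(\|G\|>3)\le e^{-N/2}$ and $\mathbb E\|G\|^2\le C$, we obtain

$$\mathbb E|\Phi(G)-\Psi(G)|\le C\varepsilon.$$

The form $B\mapsto\langle u,B[p]\rangle$ is represented by a sum of $2q$ rank-one matrices. By Cauchy–Schwarz, its nuclear norm is at most $\|u\|\|p\|\le1$. Theorem 3.1 therefore applies to $\Psi$ with $\kappa=Cq\log(e/\varepsilon)$, and proves the claim for $F$. The claim for $G$ follows from Fact A.1. ∎

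We record one consequence. Let $B$ consist of the first $m$ rows of either $F$ or $G$, and let $\mathcal T$ be a fixed set of unit vectors. Apply the theorem to $\inf_{\mathcal T}\|Bx\|$ and $\inf_{\mathcal T}(-\|Bx\|)$. By Fact A.3, with probability at least $1-CN^{-2}$,

$$\sup_{x\in\mathcal T}\big|\sqrt N\|Bx\|-\sqrt m\big|\le w(\mathcal T)+C\eta\sqrt N.\tag{GOR}$$

#### B.2.2 Proving Corollary 3.3

By Theorem 3.2, both $F$ and $G$ have norm at most 3 with probability tending to one. Suppose $\|B\|\le3$. The trajectory $z=((x_t,y_t))_t$ then has norm at most some $r_1=r_1(q,\Lambda)$.

For any $z'\in\mathcal E$, define the defects $e_t=\|z_t'-\phi_t(B[z']_{<t})\|$. They satisfy

$$\|z_t'-z_t\|\le e_t+3\Lambda\sum_{j<t}\|z_j'-z_j\|.$$

By induction, $\|B[z']-u(B)\|\le r_2\sum_te_t$ for some $r_2=r_2(q,\Lambda)$. Therefore

$$\psi(u(B))=\inf_{\|z'\|\le r_1}\Big\{\psi(B[z'])+r_2\sum_t\|z_t'-\phi_t(B[z']_{<t})\|\Big\},$$

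with equality at $z'=z$. After rescaling by constants that depend only on $q$ and $\Lambda$, this is a functional covered by Theorem 3.2. ∎

### B.3 Proof of Theorem 4.1: Uniform sparse recovery

#### B.3.1 Intermediate results

Set $\sigma_0=(1-\sqrt\delta)/2$. Call an $m\times N$ matrix $B$ *regular* if its $m$ singular values lie in $[\sigma_0,2]$ and

$$\|h\|_1\ge c_0\sqrt N\|h\|\qquad\text{for all }h\in\ker B.$$

The constant $c_0=c_0(\delta)\in(0,1)$ is chosen in the next proof.

**Lemma B.5** (regularity). *With probability tending to one, $A$ and $A_G$ are regular, and $\|v\|_1\ge c_0\sqrt N\|v\|$ on the row space of $A_G$.*

*Proof.* The singular value bounds follow from Fact A.3 and Theorem 3.2, applied to the extrema of $\|B^\top y\|$ over unit $y\in\mathbb R^m$.

Let $\mathcal T=\{x:\|x\|=1,\ \|x\|_1\le c_0\sqrt N\}$. Splitting $g$ into $\mathrm{clip}_t(g)$ and a remainder gives

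$$w(\mathcal T)\le\sqrt N\Big(tc_0+\sqrt{\mathbb E(|g_1|-t)_+^2}\Big).$$

Choose $t$ large and then $c_0$ small, so that $w(\mathcal T)\le\frac12\sqrt{N\min(\delta,1-\delta)}$. By (GOR), both kernels miss $\mathcal T$ with probability tending to one.

The row space of $A_G$ has the same law as the kernel of an $(N-m)\times N$ Gaussian matrix, so the same argument applies to it. ∎

The next lemma turns approximate failure of recovery into exact failure.

**Lemma B.6** (robustness). *For $k\ge1$, define*

$$\mu_k(B)=\min\{\|Bx\|:\ \|x\|=1,\ \mathrm{tail}_k(x)\le\|x\|_1/2\}.$$

*Let $\gamma\in(0,1)$ and $\theta=\sigma_0c_0\gamma/6$. If $B$ is regular and $\mu_k(B)\le\theta$, then $k_\star(B)<k+\lceil\gamma N\rceil$.*

*Proof.* Let $x$ attain the minimum, and let $h$ be its projection onto $\ker B$. Then $\|h-x\|\le c_0\gamma/6$. Hence $\|h\|\ge1/2$ and $\|h\|_1\ge c_0\sqrt N/2$. It follows that $\|h-x\|_1\le\gamma\|h\|_1/3$, and so

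$$\mathrm{tail}_k(h)\le\tfrac12\|x\|_1+\|h-x\|_1\le\tfrac12(1+\gamma)\|h\|_1.$$

The next $\lceil\gamma N\rceil$ largest entries, or all remaining entries if there are fewer, carry at least a $\gamma$ fraction of this tail. Thus

$$\mathrm{tail}_{k+\lceil\gamma N\rceil}(h)\le\tfrac12(1-\gamma^2)\|h\|_1.$$

Fact A.5 completes the proof. ∎

#### B.3.2 Proving Theorem 4.1

Fix $\gamma\in(0,1)$. Let $k_N$ be the least $k\ge1$ with $\mathbb E\mu_k(A_G)\le\theta/2$. It exists because $\mu_N(A_G)=0$.

By Theorem 3.2 and Lemma B.5, with probability tending to one both $B=A$ and $B=A_G$ are regular and satisfy $\mu_{k_N}(B)\le\theta$. If $k_N>1$, they also satisfy $\mu_{k_N-1}(B)>0$. Fact A.5 and Lemma B.6 give

$$k_N-1\le k_\star(B)<k_N+\lceil\gamma N\rceil$$

for both matrices. Since $\gamma$ was arbitrary, the theorem follows. ∎

### B.4 Proof of Theorem 4.2: Kashin representations

**The level.** The set $\{Ua:\|a\|_\infty\le K/\sqrt N\}$ has support function $y\mapsto K\|U^\top y\|_1/\sqrt N$. It contains the unit ball exactly when this function dominates $\|y\|=\|U^\top y\|$. Since $U$ and $A$ have the same row space,

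$$\frac1{K(U)}=\min_{\|y\|=1}\frac{\|A^\top y\|_1}{\sqrt N\|A^\top y\|}.$$

For regular $A$, this equals $\min_{\|y\|=1}f(A^\top y)$, where

$$f(v)=\frac{\|v\|_1}{\sqrt N\max(\|v\|,\sigma_0)}.$$

The map $v\mapsto\sigma_0v/\max(\|v\|,\sigma_0)$ is the projection onto a ball, so $f$ is $1/\sigma_0$-Lipschitz. Theorem 3.2 now gives $1/K(U)-1/K(U_G)\to0$ in probability. By Lemma B.5, $1/K(U_G)\ge c_0$ with probability tending to one. This proves both claims about the levels.

**The encoder.** Assume that $A$ is regular and $K(U)\le2/c_0$. On $[\sigma_0^2,4]$,

$$\lambda^{-1/2}=\frac12\sum_{j\ge0}\binom{2j}{j}4^{-j}(1-\lambda/4)^j.$$

The terms are nonnegative and decay geometrically. Let $p$ be a truncation of degree $\mathcal O_\delta(\log(1/\zeta))$ with $1-\zeta\le\sqrt\lambda\,p(\lambda)\le1$ on this interval. Then $\widetilde U=SU$, where $(1-\zeta)I\preceq S\preceq I$.

Suppose $K\ge K(U)/(1-\zeta)$. A Kashin representation of $S^{-1}r$ gives a point $v^\star$ in the box of line 3 with $\widetilde Uv^\star=r$ and $\|v^\star\|\le K\|r\|$. By Fact A.6, line 4 accepts this $K$. Every accepted value is therefore at most $K(U)/(1-\zeta)+\tau$.

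Each outer iteration multiplies $\|r\|$ by at most $\tau$. Summing the box radii and using $K(U)\ge1$ gives

$$\|a\|_\infty\le\frac{K(U)/(1-\zeta)+\tau}{1-\tau}\,\frac{\|x\|}{\sqrt N}\le(1+8\tau)K(U)\frac{\|x\|}{\sqrt N}.$$

At termination $Ua=S^{-1}(x-r)$, so

$$\|Ua-x\|\le\frac{2\zeta}{1-\zeta}\|x\|\le4\zeta\|x\|.$$

There are $\mathcal O(\log(1/\zeta))$ outer iterations, each with $\mathcal O_\delta(\tau^{-3})$ gradient steps. Each step uses $\mathcal O_\delta(\log(1/\zeta))$ products with $A$ and $A^\top$. This gives the stated time. ∎

### B.5 Proof of Theorem 4.3: Small target dimensions

#### B.5.1 Setting and notations

It suffices to prove the bound with $C\tau$ in place of $\tau$, for $\tau$ below a small absolute constant. By padding with zeros, assume that $n$ is a power of two. Set

$$n'=\min\{n,\lceil m\tau^{-2}\log^8n\rceil\},\qquad \ell=\lceil C\tau^{-2}\log n\rceil,\qquad N=\ell n'.$$

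For large $C_0$ we have $\ell\le m$. Let $Q$ be as in Fact A.4 if $n'<n$, and let $Q=I$ otherwise. In both cases its columns have unit norm.

With independent standard Gaussian diagonal matrices $\Theta_1,\dots,\Theta_\ell$, define

$$Sx=\ell^{-1/2}(Q\Theta_1x,\dots,Q\Theta_\ell x)\in\mathbb R^N.$$

We use the following contraction principle. If $\xi$ has independent centered Gaussian coordinates with standard deviations at most $\sigma$, then $\mathbb E\sup_{\mathcal T}\langle\xi,x\rangle\le\sigma w(\mathcal T)$. To see this, add independent Gaussians to equalize the variances and apply Jensen's inequality.

#### B.5.2 Intermediate results

**Lemma B.7** (norms and width are preserved). *With probability at least $1-C/m$,*

$$\sup_{x\in\mathcal T}\big|\|Sx\|-1\big|\le C\tau,\qquad w(S\mathcal T)\le w(\mathcal T)+2\tau\sqrt m.$$

*Proof.* By Gaussian and chi-square tail bounds, with probability at least $1-C/n$,

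$$\max_j\|\Theta_j\|\le C\sqrt{\log n},\qquad \Big\|\ell^{-1}\sum_j\Theta_j^2-I\Big\|\le\tau.$$

Condition on absolute values $|\Theta_j|$ with these properties. Their signs remain independent and uniform. The set $|\Theta_j|\mathcal T$ has radius at most $C\sqrt{\log n}$ and, by contraction, width at most $C\sqrt{m\log n}$.

Fact A.4 and a union bound over $j$ show that, with probability at least $1-1/n$,

$$\big|\|Q\Theta_jx\|^2-\|\Theta_jx\|^2\big|\le C\tau\qquad\text{for all }j\text{ and }x\in\mathcal T.$$

This is trivial when $Q=I$. Averaging over $j$ proves the first assertion.

For the second, fix $Q$ and let $g=(g_1,\dots,g_\ell)$ be standard Gaussian in $\mathbb R^N$. Put

$$\sigma(g)=\max_{i\le n}\Big(\ell^{-1}\sum_j(Q^\top g_j)_i^2\Big)^{1/2}.$$

For each $i$, the variables $(Q^\top g_j)_i$ are independent standard Gaussians. Hence

$$\mathbb E\sigma(g)\le1+\sqrt{2\ell^{-1}\log n}\le1+\tau.$$

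Given $g$, the vector $S^\top g=\ell^{-1/2}\sum_j\Theta_jQ^\top g_j$ has independent centered Gaussian coordinates with standard deviations at most $\sigma(g)$. It is also a $\sigma(g)$-Lipschitz function of the diagonal entries.

Consequently, $w(S\mathcal T)=\mathbb E_g\sup_{\mathcal T}\langle S^\top g,x\rangle$ has mean at most $(1+\tau)w(\mathcal T)$ and is 2-Lipschitz in those entries. By Fact A.1, the second assertion fails with probability at most $e^{-\tau^2m/8}\le C/m$. ∎

#### B.5.3 Proving Theorem 4.3

We have $1\le N/m\le(\tau^{-1}\log n)^{\mathcal O(1)}$. We can therefore choose $R=(\tau^{-1}\log n)^{\mathcal O(1)}$ in Definition 2.1 so that $\eta\sqrt N\le\tau\sqrt m$. For large $C_0$, this choice satisfies $R\le m\le N$.

Let $A$ consist of the first $m$ rows of the resulting matrix $F$, drawn independently of $S$, and set $W=\sqrt N\,AS$. Its multiplication time is

$$\mathcal O(\ell n\log n+RN\log N)=n(\tau^{-1}\log n)^{\mathcal O(1)}.$$

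Condition on an $S$ satisfying Lemma B.7, and let $\mathcal T'=\{Sx/\|Sx\|:x\in\mathcal T\}$. The negative part of $\sup_{\mathcal T}\langle g,Sx\rangle$ is at most $|\langle g,Sx_0\rangle|$ for any fixed $x_0\in\mathcal T$. Hence

$$w(\mathcal T')\le\frac{\mathbb E\big(\sup_{x\in\mathcal T}\langle g,Sx\rangle\big)_+}{1-C\tau}\le\frac{w(S\mathcal T)+2}{1-C\tau}\le w(\mathcal T)+C\tau\sqrt m.$$

Apply (GOR) to $\mathcal T'$ and multiply by $\|Sx\|\in[1-C\tau,1+C\tau]$. Since $w(\mathcal T)\le\sqrt m$, this gives

$$\sup_{x\in\mathcal T}\big|\|Wx\|-\sqrt m\big|\le w(\mathcal T)+C\tau\sqrt m$$

with probability at least $1-C/m$. ∎
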